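# Interference Pricing Approaches the Shannon Limit in OFDM Networks with Weak Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the loss of distributed interference pricing in a single-antenna OFDM network with fixed gains, where each user's utility is a concave, increasing, differentiable function of total rate. Every pricing equilibrium is compared with the best that any coding scheme can do. Suppose each signal-to-noise ratio is at least $S$ and the total interference-to-noise ratio at each receiver is at most $\Gamma$, counting every interferer at its strongest sub-channel. Then the rate loss, averaged over users with their marginal utilities as weights, is at most $2\sqrt\eta+\eta L$ nats per sub-channel, for any number of users. Here $\eta\le\Gamma(2+\Gamma)/S$, and $L$ is logarithmic in the gains and the number of sub-channels. We also determine the capacity region to within $2\sqrt\eta$ nats per user and sub-channel. The threshold $\Gamma\approx\sqrt S$ is sharp in its exponent: above it there are local maxima that lose $\Omega(\log S)$, and approximating the best power allocation is NP-hard.**

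## I. Introduction

Transmitters that share an OFDM band can limit the harm they do to one another by exchanging *interference prices*. Each receiver announces its marginal loss of utility per unit of interference on each sub-channel, and each transmitter weighs these charges against its own gain. Huang, Berry and Honig introduced this scheme in [2]. Shi, Berry and Honig [1] extended it to utilities of a user's total rate, which do not separate across sub-channels. Their algorithm increases the total utility monotonically, and its fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions. Later work gave other convergent updates [3], [4].

These results do not say how good the resulting equilibrium is, and [1] expressly makes no claim of optimality. There are two possible losses. The power allocation problem is non-convex and NP-hard [5], so an equilibrium may be far from the best allocation. The best allocation may in turn be far from what could be achieved by decoding or aligning interference, or by coding jointly across sub-channels.

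In this paper we bound both losses, at every equilibrium and for all concave, increasing, differentiable utilities. The bound holds for arbitrary fixed single-antenna channels. It is small when interference is well below the square root of the desired signal, both measured relative to noise. This allows interference far above the noise level. In that regime the exchange of prices is nearly optimal among all communication schemes, whichever equilibrium it reaches. For networks of fixed size at high signal-to-noise ratio (SNR), we also find the condition under which every equilibrium is asymptotically optimal among power allocations. Apart from boundary cases, it is necessary and sufficient.

The closest earlier work concerns the optimality of treating interference as noise. For a single channel with $M$ users, Geng *et al.* [6] gave a condition under which suitably chosen powers come within $\log_2(3M)$ bits of the capacity region. For parallel channels, Sun and Jafar [7] obtained the sum of the generalized degrees of freedom (GDoF) under an additional invertibility assumption. Yi and Caire [8] gave a weaker condition that makes the single-channel GDoF region of power control convex; see also [9]. Exact sum capacities are known under weaker interference, for a single channel (e.g., [11]) and for two users on parallel channels [12]. Certain single-channel problems also have exact convex reformulations [13]. None of these works compares an arbitrary equilibrium of a multi-channel network with its capacity region.

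Section II gives the model. Section III presents the bounds and compares them with earlier ones. Section IV shows where they must stop, and Section V concludes. The proofs are in the appendices.

## II. System Model

There are $M\ge2$ transmitter-receiver pairs, called users, and $K$ sub-channels. On sub-channel $k$, receiver $i$ observes

$$Y_i^k=\sum_{j=1}^M h_{ji}^kX_j^k+Z_i^k,$$

where the noises are circularly symmetric complex Gaussian and independent across receivers, sub-channels and time. The gain from transmitter $j$ to receiver $i$ is $H_{ji}^k=|h_{ji}^k|^2$, and $H_{ii}^k>0$. We scale the gains so that each noise has unit variance and each power budget equals $K$. Thus $H_{ii}^k$ is the SNR under a flat allocation. Logarithms are natural, and $\langle x\rangle=\frac1K\sum_kx^k$ denotes an average over sub-channels.

The set of feasible power profiles is $\Pi=\{\mathbf p\ge0:\langle p_i\rangle\le1\text{ for all }i\}$. For any $\mathbf p\ge 0$, feasible or not, let

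$$I_i^k(\mathbf p)=\sum_{j\ne i}H_{ji}^kp_j^k,\qquad N_i^k(\mathbf p)=1+I_i^k(\mathbf p).$$

With interference treated as noise, user $i$ obtains the rate

$$c_i(\mathbf p)=\sum_{k=1}^K\log\left(1+\frac{H_{ii}^kp_i^k}{N_i^k(\mathbf p)}\right).$$

The problem studied in [1] is

$$\max_{\mathbf p\in\Pi}\ \sum_{i=1}^Mu_i(c_i(\mathbf p)).\tag{P$_0$}$$

Each $u_i$ is concave and has a finite positive derivative $w_i=u_i'(c_i(\mathbf p))$ at the profile under consideration.

It is convenient to measure noise and interference in units of transmit power. Define

$$b_i^k=\frac1{H_{ii}^k},\qquad m_i^k(\mathbf p)=\frac{I_i^k(\mathbf p)}{H_{ii}^k},\qquad f_i^k(\mathbf p)=b_i^k+m_i^k(\mathbf p).$$

In water-filling terms, $f_i^k$ is the floor and $z_i^k=p_i^k+f_i^k(\mathbf p)$ is the water level. The interference price of user $i$ is

$$\pi_i^k=-\frac{\partial u_i}{\partial I_i^k}=\frac{w_i\,p_i^k}{z_i^kN_i^k}.\tag{1}$$

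We call $\mathbf p\in\Pi$ an *equilibrium* if it satisfies the KKT conditions of Problem P$_0$. That is, there are multipliers $\mu_i\ge0$ with $\mu_i(1-\langle p_i\rangle)=0$ such that

$$D_i^k:=\frac{w_i}{z_i^k}-\sum_{j\ne i}\pi_j^kH_{ij}^k\le\mu_i,\quad\text{with equality if }p_i^k>0.\tag{2}$$

Every local maximum of Problem P$_0$ is an equilibrium, and so is every fixed point of the pricing algorithms in [1]. Multiplying (2) by $p_i^k$ and summing over $k$ gives $K\mu_i\le\sum_kw_ip_i^k/z_i^k$. Hence

$$\mu_i\le w_i.\tag{3}$$

We use two benchmarks. The first is the power control region $\mathcal R=\{\mathbf c(\mathbf q):\mathbf q\in\Pi\}$. The second is the Shannon capacity region $\mathcal C\supseteq\mathcal R$. It is the closure of the rates achievable with vanishing error probability by arbitrary block codes that meet the average power budgets. Messages are independent, and there is no feedback or cooperation. Time sharing, rate splitting, interference alignment and joint coding across sub-channels are all allowed.

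For $\mathcal S\in\{\mathcal R,\mathcal C\}$, define the *gap* of $\mathbf p$ as

$$\Delta(\mathbf p;\mathcal S)=\sup_{\mathbf R\in\mathcal S}\frac{\sum_iw_i\,(R_i-c_i(\mathbf p))}{K\sum_iw_i}.\tag{4}$$

For the sum rate, this is the loss in nats per user and sub-channel. For general utilities, concavity gives

$$\sum_iu_i(R_i)\le\sum_iu_i(c_i(\mathbf p))+K\Delta(\mathbf p;\mathcal S)\sum_iw_i\qquad\text{for all }\mathbf R\in\mathcal S.$$

Likewise, any rate vector with higher total utility than $\mathbf c(\mathbf p)$ lies outside $\mathcal S$ once $K\Delta(\mathbf p;\mathcal S)$ is added to each entry.

## III. Optimality of Pricing Equilibria

### A. Second-Order Interference

Suppose the network uses the profile $\mathbf v$. To match its interference and noise, user $j$ needs the power $f_j^k(\mathbf v)$. These powers would themselves cause the interference $I_i^k(\mathbf f(\mathbf v))$ at receiver $i$. This second-order interference governs the gap. Define

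$$\eta=\max_i\max_{\mathbf v\in\Pi}\big\langle m_i(\mathbf v)+I_i(\mathbf f(\mathbf v))\big\rangle,\tag{5}$$

$$\varepsilon=\max_i\max_{\mathbf v\in\Pi}\Big\langle m_i(\mathbf v)+\frac{I_i(\mathbf f(\mathbf v))}{N_i(\mathbf v)}\Big\rangle\le\eta,\tag{6}$$

$$L=\max_{i,k}\ \log\Big[(1+KH_{ii}^k)\Big(1+K\sum_{j\ne i}H_{ji}^k\Big)\Big].\tag{7}$$

These numbers do not depend on the utilities. The expression in (5) is affine in $\mathbf v$, so $\eta$ is easy to compute.

For example, suppose that $H_{ii}^k\ge S$ and $\sum_{j\ne i}\max_kH_{ji}^k\le\Gamma$ for all users and sub-channels. Then $\langle m_i\rangle\le\Gamma/S$ and $\langle f_j\rangle\le(1+\Gamma)/S$, so

$$\eta\le\frac{\Gamma(2+\Gamma)}S.\tag{8}$$

### B. Analysis of the Gap

Our main result is the following.

*Proposition 1:* For any gains and utilities as in Section II, every equilibrium $\mathbf p$ satisfies

$$\Delta(\mathbf p;\mathcal C)\le2\sqrt\eta+\varepsilon L,\qquad\Delta(\mathbf p;\mathcal R)\le\varepsilon(1+L).$$

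The equilibrium need not be unique or locally optimal. The marginal utilities may differ by any factor, and users may be silent on some sub-channels.

The proof, in Appendix A, has two parts. First, we assign a power profile to every code. Its entries come from conditional entropy powers of slightly blurred codewords, and it gives every user nearly the rate of the code. Second, we use the prices. By (2) and (3), interference can dominate a user's signal only where that user faces charges that are high relative to its own marginal utility. When $\varepsilon$ is small, such users carry a small share of the total weight. Among the others, a KKT point behaves like the maximizer of a concave function.

The first part also approximates the capacity region.

*Proposition 2:* For every $\mathbf R\in\mathcal C$ there is a single profile $\mathbf q\in\Pi$ such that

$$R_i\le c_i(\mathbf q)+2K\sqrt\eta\qquad\text{for all }i.$$

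The same holds with $2\log(2M)$ in place of $2\sqrt\eta$ if

$$H_{ii}^k\ge\max\{1,\max_{j\ne i}H_{ji}^k\}\cdot\max\{1,\max_{l\ne i}H_{il}^k\}\qquad\text{for all }i,k.\tag{9}$$

### C. Comparison with Earlier Guarantees

Condition (9) is the condition of [6], imposed on each sub-channel. In this setting [7] determines the sum GDoF, provided the sub-channels are invertible. Proposition 2 removes that assumption and gives the entire capacity region to within a constant. Non-separable utilities require the entire region, since their optimum can lie anywhere on its boundary. The proof applies equally to the real channels of [7], with all rates halved.

For $K=1$, the constant $\log(3M)$ of [6] is smaller than $2\log(2M)$. However, it does not shrink when (9) holds with room to spare, and it grows with $M$. Our bounds vanish with the second-order interference and depend on $M$ only through the total interference.

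Table I evaluates Proposition 1 using (8). Its entries hold for any number of users. For comparison, the gap in [6] is about 4.9 bits for ten users and 8.2 bits for a hundred, and it applies to suitably chosen powers only.

**Table I.** Bounds in bits per sub-channel, for $K=10$ and all direct gains equal to $S$.

| $S$ | $\Gamma$ | Rate with flat powers | Gap of any equilibrium to $\mathcal C$ |
|---|---|---|---|
| 20 dB | −10 dB | ≥ 6.5 | ≤ 0.16 |
| 30 dB | 0 dB | ≥ 8.9 | ≤ 0.21 |
| 40 dB | 10 dB | ≥ 9.8 | ≤ 0.60 |

## IV. Sharpness Results

We now ask how much interference can be tolerated. Fix $M$ and $K$, and let

$$H_{ij}^k=\xi_{ij}^k\,\rho^{\alpha_{ij}^k},\qquad\rho\to\infty,$$

where $\alpha_{ij}^k\ge0$ and $\alpha_{ii}^k>0$. The constants $\xi_{ij}^k>0$ are arbitrary. For instance, they may be a realization of the Rayleigh fading used in [1]. Set $\tilde\alpha_{jl}^k=\alpha_{jl}^k$ for $j\ne l$, and $\tilde\alpha_{jj}^k=0$.

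Consider two families of inequalities, indexed by all $k$, $i$ and $j,l\ne i$, with $j=l$ allowed:

$$\alpha_{ii}^k>\alpha_{ji}^k+\alpha_{il}^k,\tag{10}$$

$$\alpha_{ii}^k>\alpha_{ji}^k+\alpha_{il}^k-\tilde\alpha_{jl}^k.\tag{11}$$

These are the strict forms of the conditions in [6] and [8], respectively.

*Proposition 3:*

(a) If all inequalities (10) hold with slack at least $\sigma>0$, then $\Delta(\mathbf p;\mathcal C)=O(\rho^{-\sigma/2})$, uniformly over utilities and equilibria.

(b) If all inequalities (11) hold with slack at least $\sigma>0$, then $\Delta(\mathbf p;\mathcal R)=O(\rho^{-\sigma}\log\rho)$, with the same uniformity.

(c) Suppose that an inequality (11) with $j=l$ is strictly reversed, or that all those with $j=l$ hold and another is strictly reversed. Then there is a $\kappa>0$ such that, for every large $\rho$, some linear utilities with positive slopes admit a local maximum $\mathbf p$ of Problem P$_0$ with $\Delta(\mathbf p;\mathcal R)\ge\kappa\log\rho$.

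The proof is in Appendix B. Apart from cases of equality, (11) is therefore exactly the condition under which pricing has no bad equilibria.

If $\alpha_{ij}^k=\alpha_{ji}^k$, both families reduce to $\alpha_{ii}^k>2\alpha_{ij}^k$ for $j\ne i$. When these all hold, the worst gap to the Shannon limit tends to zero. When one is strictly reversed, it tends to infinity.

Beyond this threshold, no efficient algorithm has a comparable guarantee unless P = NP. Given a graph of maximum degree three on $M$ vertices, form a network with $K=1$ and $H_{ii}=\rho$. Let $H_{ij}=\rho^\alpha$ for adjacent users and $H_{ij}=0$ for other pairs. For $0\le\alpha<1/2$ and $\rho\ge1$, (8) gives $\eta\le15\rho^{2\alpha-1}$. Every equilibrium then has gap $O(\rho^{\alpha-1/2})$ to $\mathcal C$, uniformly in the graph.

*Proposition 4:* For every $\alpha>1/2$ there is a $\kappa>0$ such that the following holds for each fixed, sufficiently large $\rho$. On these networks, it is NP-hard to find a profile whose sum rate is within $\kappa M\log\rho$ of $\max_{\mathbf q\in\Pi}\sum_ic_i(\mathbf q)$.

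The proof is in Appendix C. As in [5], the reduction is from independent sets. The additional point is that it works for every exponent above $1/2$.

## V. Conclusions

When second-order interference is small, every equilibrium of interference pricing in a single-antenna OFDM network is close to the Shannon limit, including for non-separable utilities. One price per user and sub-channel then captures nearly all that centralized optimization and arbitrary codes could achieve. The square-root threshold for this behavior cannot be improved in its exponent.

We do not know whether the term $\sqrt\eta$ is tight. Also, $\eta$ is a worst case over users and profiles, so a few deep fades can make it large at moderate SNR. A bound that averages over such fades would be useful. Finally, when (11) holds but (10) fails, we have shown asymptotic optimality only among power allocations.

## Appendix A: Proof of Propositions 1 and 2

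We compare both codes and equilibria with the auxiliary rate

$$g_i(\mathbf q)=\sum_k\log\frac{1+H_{ii}^kq_i^k}{N_i^k(\mathbf q+\mathbf b)}\le c_i(\mathbf q).\tag{12}$$

We will need to rescale profiles that exceed the budget. If $\mathbf q'\ge0$ and $\langle q_i'\rangle\le1+\sigma_i$ with $\sigma_i\ge0$, then $q_i=q_i'/(1+\sigma_i)$ is feasible and

$$g_i(\mathbf q)\ge g_i(\mathbf q')-K\log(1+\sigma_i).\tag{13}$$

Indeed, each numerator in (12) shrinks by a factor of at most $1+\sigma_i$, and no denominator grows.

*Lemma 1 (Entropy power inequality [17]):* If $A_1,\dots,A_r$ are independent random vectors in $\mathbb C^n$ with finite second moments and finite differential entropies, then

$$e^{h(A_1+\dots+A_r)/n}\ge\sum_je^{h(A_j)/n}.$$

The next lemma turns a code into a power profile. Its use of a noisy copy of the input follows the genie argument of [10]. The chain-rule step is the usual way to extend entropy inequalities to product channels (see, e.g., [16]).

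*Lemma 2:* Suppose that for each $\mathbf v\in\Pi$ there is a strictly positive profile $\mathbf s$ such that, for all $i$,

$$\log(1+\langle s_i\rangle)+\Big\langle\log\Big(1+\frac{m_i(\mathbf v)}{s_i}\Big)\Big\rangle+\big\langle\log N_i(\mathbf s+\mathbf b)\big\rangle\le\delta.\tag{14}$$

Then for every $\mathbf R\in\mathcal C$ there is a $\mathbf q\in\Pi$ with $R_i\le g_i(\mathbf q)+K\delta$ for all $i$.

*Proof:* Take a code of length $n$, with $X_i^k\in\mathbb C^n$ and $X_i=(X_i^1,\dots,X_i^K)$. Let $v_i^k=\mathbb E\|X_i^k\|^2/n$. Then $\mathbf v\in\Pi$, and we choose $\mathbf s$ as in (14). Let the $W_i^k$ be white complex Gaussian vectors, independent of each other and of everything else, with variance $s_i^k$ per entry. Define

$$T_i^k=X_i^k+Z_i^k/h_{ii}^k+W_i^k,\qquad t_i^k=\frac1{\pi e}\exp\Big(\frac1nh(T_i^k\mid T_i^{<k})\Big),$$

where $T_i^{<k}=(T_i^1,\dots,T_i^{k-1})$. The vectors $T_1,\dots,T_M$ are independent. Conditioning further on $X_i$ gives the lower bound in

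$$b_i^k+s_i^k\le t_i^k\le v_i^k+b_i^k+s_i^k,\tag{15}$$

and the Gaussian maximum-entropy property gives the upper bound.

We first bound $h(Y_i)=h(T_i)+h(Y_i\mid T_i)-h(T_i\mid Y_i)$ from above. Write $V_i^k=\sum_{j\ne i}h_{ji}^kX_j^k$. Since $Y_i^k-h_{ii}^kT_i^k=V_i^k-h_{ii}^kW_i^k$, and variances of independent terms add,

$$h(Y_i\mid T_i)\le n\sum_k\log\big[\pi e\,(I_i^k(\mathbf v)+H_{ii}^ks_i^k)\big].$$

Also $h(T_i\mid Y_i)\ge h(T_i\mid Y_i,X_i,Z_i)=h(W_i)$, and $h(T_i)=n\sum_k\log(\pi e\,t_i^k)$ by the chain rule. Therefore

$$\frac1nh(Y_i)\le\sum_k\Big[\log(\pi eH_{ii}^kt_i^k)+\log\Big(1+\frac{m_i^k(\mathbf v)}{s_i^k}\Big)\Big].\tag{16}$$

Next we bound $h(Y_i\mid X_i)=h(V_i+Z_i)$ from below. Let

$$Q_i^k=\sum_{j\ne i}h_{ji}^kT_j^k+Z_i^k.$$

This is $V_i^k+Z_i^k$ plus white Gaussian noise of variance $I_i^k(\mathbf s+\mathbf b)$. The added noise is independent of $(V_i,Z_i)$, because it involves only $Z_j$ and $W_j$ for $j\ne i$. By data processing, $h(V_i+Z_i)-h(Z_i)\ge h(Q_i)-h(Q_i\mid V_i)$. That is,

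$$h(V_i+Z_i)\ge h(Q_i)-n\sum_k\log N_i^k(\mathbf s+\mathbf b).\tag{17}$$

Let $F^k=(T_j^{<k})_{j\ne i}$. The vector $Q_i^{<k}$ is a function of $F^k$ and $Z_i^{<k}$, and $Z_i^{<k}$ is independent of $(Q_i^k,F^k)$. Hence $h(Q_i)\ge\sum_kh(Q_i^k\mid F^k)$.

Given $F^k$, the summands of $Q_i^k$ are independent, and $T_j^k$ has its conditional law given $T_j^{<k}$. Apply Lemma 1 for each value of $F^k$. Then average, using Jensen's inequality for the convex function $\mathbf x\mapsto\log(\pi e+\sum_{j\ne i}H_{ji}^ke^{x_j})$. This gives

$$\frac1nh(Q_i^k\mid F^k)\ge\log\big(\pi eN_i^k(\mathbf t)\big).\tag{18}$$

Set $\mathbf q'=\mathbf t-\mathbf b$, so that $H_{ii}^kt_i^k=1+H_{ii}^kq_i'^k$. Combining (16)–(18),

$$\frac{h(Y_i)-h(Y_i\mid X_i)}n\le g_i(\mathbf q')+\sum_k\Big[\log\Big(1+\frac{m_i^k(\mathbf v)}{s_i^k}\Big)+\log N_i^k(\mathbf s+\mathbf b)\Big].$$

By (15), $\mathbf q'\ge0$ and $\langle q_i'\rangle\le1+\langle s_i\rangle$. By (13) and (14), there is then a $\mathbf q\in\Pi$ for which the right side is at most $g_i(\mathbf q)+K\delta$ for every $i$.

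For a reliable sequence of codes, Fano's inequality bounds $R_i$ by the left side plus $o(1)$. Since $\Pi$ is compact and each $g_i$ is continuous, we may let $n\to\infty$ along a subsequence and then pass to the closure of the achievable rates. ∎

*Lemma 3:* In the conclusion of Lemma 2 one may take $\delta=2\sqrt\eta$. Under (9), one may take $\delta=2\log(2M)$.

*Proof:* Let $\theta>0$. If $0<\eta\le1$, choose $\mathbf s=\mathbf m(\mathbf v)/\sqrt\eta+\theta$. Using $\log(1+x)\le x$, the left side of (14) is at most

$$\sqrt\eta+\frac{\langle m_i+I_i(\mathbf m)\rangle}{\sqrt\eta}+\langle I_i(\mathbf b)\rangle+O(\theta)\le2\sqrt\eta+O(\theta).$$

If $\eta=0$, there is no interference and we take $\mathbf s=\theta$. If $\eta>1$, choose $\mathbf s=\mathbf m(\mathbf v)+\theta$. Jensen's inequality then gives the bound $\log2+2\log(1+\eta/2)+O(\theta)$. This is at most $2\sqrt\eta+O(\theta)$, as one sees by comparing values at $\eta=1$ and derivatives for $\eta\ge1$. The $O(\theta)$ terms are uniform in $\mathbf v$, so in each case we let $\theta\to0$ and use compactness.

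Under (9), choose $s_i^k=1/\max\{1,\max_{l\ne i}H_{il}^k\}$. Then

$$b_i^k\le s_i^k\le1,\qquad \frac{m_i^k(\mathbf v)}{s_i^k}\le\sum_{j\ne i}v_j^k,\qquad N_i^k(\mathbf s+\mathbf b)\le2M.$$

The three terms of (14) are at most $\log2$, $\log M$ and $\log(2M)$, respectively. ∎

Proposition 2 follows from Lemma 3 and (12). For power profiles in place of codes there is a better bound.

*Lemma 4:* For every $\mathbf v\in\Pi$ there is a $\mathbf q\in\Pi$ with $c_i(\mathbf v)\le g_i(\mathbf q)+K\varepsilon$ for all $i$.

*Proof:* Let $\mathbf q'=\mathbf v+\mathbf m(\mathbf v)$. Then $1+H_{ii}^kq_i'^k=N_i^k(\mathbf v)+H_{ii}^kv_i^k$ and $\mathbf q'+\mathbf b=\mathbf v+\mathbf f(\mathbf v)$. Hence

$$g_i(\mathbf q')=c_i(\mathbf v)-\sum_k\log\Big(1+\frac{I_i^k(\mathbf f(\mathbf v))}{N_i^k(\mathbf v)}\Big).$$

Now apply (13) with $\sigma_i=\langle m_i(\mathbf v)\rangle$, and use (6). ∎

The last lemma uses the prices. Its logarithmic change of variables is a shifted form of the one in [14], [15].

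*Lemma 5:* If $\mathbf p$ is an equilibrium and $\mathbf q\in\Pi$, then

$$\sum_iw_i\big(g_i(\mathbf q)-c_i(\mathbf p)\big)\le K\varepsilon L\sum_iw_i.$$

*Proof:* We suppress the index $k$. Quantities without an argument are evaluated at $\mathbf p$. In this proof, let $\mathbf t=\mathbf p+\mathbf b$ and $\mathbf t'=\mathbf q+\mathbf b$, and define

$$a_i=\frac{p_i}{z_i},\quad e_i=\frac{m_i}{z_i},\quad\beta_i=\frac{I_i(\mathbf b)}{N_i},\quad x_i=\log\frac{t_i'}{t_i},\quad y_i=\log\frac{N_i(\mathbf t')}{N_i(\mathbf t)}.$$

Here $e_i$ is the fraction of received power that is interference. We have $t_i/z_i=1-e_i$ and $N_i(\mathbf t)=(1+\beta_i)N_i$, and (1) reads $\pi_i=w_ia_i/N_i$.

*Step 1: the prices bound the interference fractions.* Multiply (2) by $m_i$ and use (3) to get

$$w_ie_i\le w_im_i+\sum_{j\ne i}\pi_jH_{ij}m_i.$$

Sum over $i$ and $k$, and use $\pi_j\le w_j/N_j$. This gives

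$$\sum_{i,k}w_i(e_i+\beta_i)\le\sum_{i,k}w_i\Big(m_i+\frac{I_i(\mathbf m+\mathbf b)}{N_i}\Big)\le K\varepsilon\sum_iw_i.\tag{19}$$

*Step 2: the KKT conditions in logarithmic variables.* If $p_i>0$, then $D_i=\mu_i$. If $p_i=0$, then $D_i\le\mu_i$ and $x_i\ge0$. In both cases

$$D_it_ix_i\le\mu_it_ix_i\le\mu_i(q_i-p_i).$$

Complementary slackness gives $\sum_{i,k}D_it_ix_i\le0$. Also, Jensen's inequality gives $\sum_{i\ne j}H_{ij}t_ix_i\le N_j(\mathbf t)\,y_j$. Here the weights are $H_{ij}t_i/N_j(\mathbf t)$ for the interferers and $1/N_j(\mathbf t)$ for the noise. Therefore

$$\sum_{i,k}w_i(1-e_i)x_i\le\sum_{j,k}\pi_j\sum_{i\ne j}H_{ij}t_ix_i\le\sum_{j,k}w_ja_j(1+\beta_j)y_j.$$

Since $g_i(\mathbf q)-g_i(\mathbf p)=\sum_k(x_i-y_i)$, this becomes

$$\sum_iw_i\big(g_i(\mathbf q)-g_i(\mathbf p)\big)\le\sum_{i,k}w_i\big[e_ix_i-(1-a_i)y_i+a_i\beta_iy_i\big].\tag{20}$$

*Step 3: the remainder.* We have $-\log N_i\le y_i\le\log N_i(\mathbf q)\le L$, so $a_i\beta_iy_i\le\beta_iL$. Next, $1-a_i=N_i/(H_{ii}z_i)$ and $e_i=I_i/(H_{ii}z_i)$. Since $N_i\log N_i\le I_i(1+\log N_i)$,

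$$-(1-a_i)y_i\le(1-a_i)\log N_i\le e_i(1+\log N_i).$$

Finally,

$$c_i(\mathbf p)-g_i(\mathbf p)=\sum_k\big[\log(1+\beta_i)-\log(1-e_i)\big]\ge\sum_ke_i.$$

Substituting these bounds into (20) gives

$$\sum_iw_i\big(g_i(\mathbf q)-c_i(\mathbf p)\big)\le\sum_{i,k}w_i\big[e_i(x_i+\log N_i)+\beta_iL\big].$$

Since $x_i\le\log(1+KH_{ii})$, (7) gives $x_i+\log N_i\le L$. The lemma now follows from (19). ∎

Lemmas 3 and 5 together give the first bound of Proposition 1. Lemmas 4 and 5 give the second. ∎

## Appendix B: Proof of Proposition 3

*Parts (a) and (b).* Suppress $k$, and recall that $v_j\le K$. Under either hypothesis, the inequalities with $j=l$ give $m_i(\mathbf v)=O(\rho^{-\sigma})$. Moreover,

$$I_l(\mathbf f(\mathbf v))=\sum_{i\ne l}\frac{H_{il}}{H_{ii}}+\sum_{i\ne l}\sum_{j\ne i}\frac{H_{il}H_{ji}}{H_{ii}}\,v_j.$$

Under (10) every term is $O(\rho^{-\sigma})$, so $\eta=O(\rho^{-\sigma})$.

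Under (11), the first sum and the terms with $j=l$ are $O(\rho^{-\sigma})$. A term with $j\ne l$ is $O(\rho^{-\sigma})H_{jl}v_j$, and $H_{jl}v_j\le N_l(\mathbf v)$. Thus $\varepsilon=O(\rho^{-\sigma})$. Since $L=O(\log\rho)$, both parts follow from Proposition 1.

*Part (c).* Let the reversed inequality in the hypothesis be indexed by $(i,j,l)$ on sub-channel 1. Take linear utilities with slopes $w_i=W$ and $w_j=2$, and with $w_l=1$ if $l\ne j$. Give every other user the slope $\rho^{-C}$. The constants are chosen so that $W\alpha_{ii}^1>2\alpha_{jj}^1+\alpha_{ll}^1$ and $C$ exceeds twice the largest exponent.

Let $\mathbf p$ maximize the total utility under the extra constraint that only $j$ and $l$ may use sub-channel 1. Then (2) holds for all coordinates not fixed by this constraint, and so (3) holds. From here on, gains, powers and prices refer to sub-channel 1. We claim that for large $\rho$,

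$$p_j\ge1/3,\qquad\pi_l=\Omega(\rho^{-\tilde\alpha_{jl}}).\tag{21}$$

*Case 1: $j=l$.* User $j$ pays no charges on this sub-channel, so (2) and (3) give $z_j\ge1$. Also $N_j=1$ and $f_j\to0$. Hence $p_j\ge1/3$ and $\pi_j\to2$.

*Case 2: $j\ne l$.* The inequalities (11) involving only the users $j$ and $l$ hold by hypothesis. Thus $(1+H_{jl})f_j\to0$ and $(1+H_{lj})f_l\to0$. In particular, $N_l=1+H_{jl}p_j\ge H_{jl}z_j$ for large $\rho$. Condition (2) for user $j$ gives

$$\frac2{z_j}\le2+\frac{H_{jl}}{N_l}\le2+\frac1{z_j}.$$

Hence $z_j\ge1/2$ and $p_j\ge1/3$. Condition (2) for user $l$ gives $1/z_l\le1+2H_{lj}$, so $f_l/z_l\to0$. By (1), $\pi_l\ge1/[2(1+KH_{jl})]$ for large $\rho$. This proves (21).

By (21) and the reversed inequality,

$$\frac{w_i}{z_i}\le\frac{3WH_{ii}}{H_{ji}}=o(\pi_lH_{il}).$$

For any other excluded user $r$, the choice of $C$ gives $w_r/z_r\le\rho^{-C}H_{rr}=o(\pi_lH_{rl})$.

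The total utility thus has a strictly negative partial derivative in every excluded coordinate, at $\mathbf p$ and hence near it. Setting those coordinates to zero cannot lower the utility of a nearby feasible profile, and the resulting profile is no better than $\mathbf p$. So $\mathbf p$ is a local maximum of Problem P$_0$.

Now give sub-channel 1 to user $i$ alone, with unit power, and multiply that user's other powers by $1-1/K$. The new profile is feasible. On the other sub-channels, user $i$ loses at most one nat in total and nobody else loses. The total utility rises by at least

$$(W\alpha_{ii}-2\alpha_{jj}-\alpha_{ll})\log\rho-O(1).$$

The sum of the slopes is bounded, so $\Delta(\mathbf p;\mathcal R)=\Omega(\log\rho)$. ∎

## Appendix C: Proof of Proposition 4

Write $\iota(G)$ for the independence number of $G$. Maximum independent set is APX-hard on graphs of maximum degree three [18], and such a graph on $n$ vertices has $\iota(G)\ge n/4$. Hence there is a $\delta>0$ for which estimating $\iota(G)$ to within $\delta n$ is NP-hard.

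Choose an integer $r\ge1$ with $r/(2r+1)\ge1-\alpha$. Form $G'$ by inserting $2r$ new vertices into each edge of $G$. Then $G'$ has $M\le(1+3r)n$ vertices, and $\iota(G')=\iota(G)+r|E(G)|$ [19].

Label the original vertices $0$, and label the new vertices along each edge $1,\dots,2r$. This maps $G'$ homomorphically to the cycle of length $2r+1$. Averaging over the rotations of a maximum independent set of that cycle shows that every vertex set $B$ of $G'$ contains an independent set of size at least

$$\frac r{2r+1}|B|\ge(1-\alpha)|B|.\tag{22}$$

Let $U^*$ be the maximum sum rate over $\Pi$ for the network built on $G'$. We claim that

$$\iota(G')\log\rho\le U^*\le\iota(G')\log\rho+M\log2.\tag{23}$$

The lower bound follows by giving full power to a maximum independent set and silencing the other users.

For the upper bound, fix $\mathbf p\in\Pi$ and let $A=\{i:\rho p_i\ge N_i\}$. The sum rate is at most $M\log2+\sum_{i\in A}\log(\rho p_i/N_i)$. Let $(x_{ij})$ be a maximum fractional matching of $G'[A]$, with value $\nu$, and put $d_j=\sum_ix_{ij}\le1$. For every neighbor $i$ of $j$ we have $N_j\ge\max\{1,\rho^\alpha p_i\}$. Hence $\log N_j\ge\sum_ix_{ij}\log(\rho^\alpha p_i)$, where the sum is over the neighbors of $j$ in $A$. Since $p_i\le1$,

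$$\sum_{i\in A}\log\frac{\rho p_i}{N_i}\le(|A|-2\alpha\nu)\log\rho+\sum_{i\in A}(1-d_i)\log p_i\le(|A|-2\alpha\nu)\log\rho.$$

By linear programming duality, $\nu$ is the value of a minimum fractional vertex cover of $G'[A]$. Such a cover can be taken with values in $\{0,\frac12,1\}$ [20]. Let $A_0$, $A_{1/2}$ and $A_1$ be its level sets. Then $\nu=|A_1|+\frac12|A_{1/2}|$, and no vertex of $A_0$ has a neighbor in $A_0\cup A_{1/2}$. Using $\alpha>1/2$ and then (22),

$$|A|-2\alpha\nu\le|A_0|+(1-\alpha)|A_{1/2}|\le\iota(G').$$

This proves (23).

Take $\kappa=\delta/[2(1+3r)]$ and $\rho\ge2^{1/\kappa}$. If a profile has sum rate $U\ge U^*-\kappa M\log\rho$, then (23) gives

$$\left|\frac{U}{\log\rho}-\iota(G')\right|\le\kappa M\le\frac{\delta n}{2}.$$

Such a profile therefore yields an estimate of $\iota(G)$ to within $\delta n$. ∎

## References

[1] C. Shi, R. A. Berry, and M. L. Honig, "Distributed interference pricing for OFDM wireless networks with non-separable utilities," *Proc. CISS*, 2008.

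[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," *Proc. IEEE ISIT*, 2009.

[4] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, vol. 62, no. 3, 2014.

[5] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[6] C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, "On the optimality of treating interference as noise," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1305.4610.

[7] H. Sun and S. A. Jafar, "On the optimality of treating interference as noise for K-user parallel Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1401.2692.

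[8] X. Yi and G. Caire, "Optimality of treating interference as noise: A combinatorial perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1504.00041.

[9] Y.-C. Chan, J. Wang, and S. A. Jafar, "Towards an extremal network theory: Robust GDoF gain of transmitter cooperation over TIN," arXiv:1901.09885.

[10] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[11] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[12] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Noisy-interference sum-rate capacity of parallel Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0903.0595.

[13] C. W. Tan, S. Friedland, and S. H. Low, "Spectrum management in multiuser cognitive wireless networks: Optimality and algorithm," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 2, 2011.

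[14] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, 2007.

[15] J. Papandriopoulos and J. S. Evans, "SCALE: A low-complexity distributed protocol for spectrum balancing in multiuser DSL networks," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[16] V. Anantharam, V. Jog, and C. Nair, "Unifying the Brascamp-Lieb inequality and the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[19] S. Poljak, "A note on stable sets and colorings of graphs," *Comment. Math. Univ. Carolinae*, vol. 15, 1974.

[20] G. L. Nemhauser and L. E. Trotter, "Properties of vertex packing and independence system polyhedra," *Math. Programming*, vol. 6, 1974.
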